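\documentclass[11pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Interdependent Network Flows in Nearly Linear Time\\ Plus Matrix Multiplication Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider minimum-cost flow on $n$ arcs with $p$ linear input dependencies, each of which bounds the flow on one arc by a linear function of the flow on another. Kaul and Rumpf gave a network simplex algorithm for this problem in which each pivot takes $O(n+p^3)$ operations. We show that the entire problem can be solved to accuracy $\epsilon$ in $(n+p^\omega)\log^{O(1)}(nU/\epsilon)$ expected arithmetic operations, where $U$ bounds the data and $\omega<2.38$ is an exponent for matrix multiplication. The bound holds for arbitrary side constraints, provided that there are $p$ of them and that they involve $O(p)$ arcs. The algorithm maintains a centrality condition that pairs the minimum cut between any two coupled nodes with the distance between them. Under this condition a randomized primal-dual process needs only about $p$ steps that involve the side constraints, and all of these steps use one fixed matrix.
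\end{abstract}

\section{Introduction}
\label{sec:intro}

Infrastructure systems supply each other. A pumping station moves water only to the extent that it receives electricity, and a power plant may in turn need water for cooling. Network flow models describe such systems by adding side constraints that tie the capacity of one arc to the flow on another. The networks are large, while the number of these ties is often comparatively small.

Lee et al.~2007 \cite{lee} modeled \textit{input dependence} with binary variables, and Cavdaroglu et al.~2013 \cite{cavdaroglu} used that model in the scheduling of repairs. Kaul and Rumpf~2021 \cite{kaul} introduced a linear version, the \textit{minimum-cost network flow problem with linear interdependencies} (MCNFLI), which serves both as a model of partial functionality and as a relaxation of the binary model. They characterized its bases and obtained a network simplex algorithm whose pivots take $O(m+n+p^3)$ operations on a network with $m$ nodes, $n$ arcs, and $p$ interdependencies. Similar algorithms exist for equal flows \cite{calvete}, proportional flows \cite{bahceci}, and budgets \cite{holzhauser}. Kaul and Rumpf observed that for $p=O(n^{1/3})$ their pivots are asymptotically no more expensive than ordinary ones. They did not bound the number of pivots, so their work leaves open whether a network with few interdependencies can be \textit{solved} about as quickly as a network with none.

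Ordinary minimum-cost flow can now be solved in almost linear time, by Chen et al.~2022 \cite{chen}, and in nearly linear time, by Wice~2026 \cite{wice}. The standard way to use these results is to dualize the side constraints and apply a cutting plane method \cite{jiang}. Ignoring logarithmic factors, this solves $p$ flow problems and takes $np+p^3$ operations. Alternatively one may ignore the network and use a general \textit{linear program} (LP) solver \cite{cohen}, whose running time bound is at least $n^\omega$. Some dependence on general LP technology is to be expected, since two-commodity flow is an MCNFLI with $p=n/2$, and Itai~1978 \cite{itai} and Ding et al.~2022 \cite{ding} showed that it is as hard as linear programming.

\paragraph{Motivation and contributions}

The purpose of this paper is to show that the cost of the network and the cost of the side constraints can be added rather than multiplied. Our main result (Theorem \ref{thm:main}) solves the MCNFLI to accuracy $\epsilon$ in
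\begin{align*}
(n+p^\omega)\log^{O(1)}(nU/\epsilon)
\end{align*}
expected arithmetic operations. Up to logarithmic factors this is the time to read the network plus the time to invert one $p\times p$ matrix. It is nearly linear whenever $p\le n^{0.42}$. Even with schoolbook matrix multiplication it matches the bound for a single pivot in \cite{kaul}. To our knowledge no nearly linear bound was previously available for $p=n^{\delta}$ with any fixed $\delta>0$.

The closest earlier work is that of Wice \cite{wice}, from which we take three ideas: using a fixed family of cuts as coordinates for node potentials, adding the error of stored tangents to a Lyapunov function while doubling the sampled correction, and sampling often enough to keep those tangents accurate. We give a primal-dual version of this method that accommodates a dense block, and we prove it in full. By itself it would spend about $np$ operations on the side constraints. The main new ingredient is a centrality condition on the coupled nodes that reduces this cost to about $p^2$, together with a procedure that restores the condition after every long step.

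\paragraph{Structure of this paper}

Section \ref{sec:formulation} states the problem. Section \ref{sec:structure} puts it into a standard form and defines centrality. Section \ref{sec:gap} shows how to reduce the duality gap starting from a central solution. Section \ref{sec:central} uses that procedure to produce a new central solution, and proves the main theorem. Section \ref{sec:conclusion} discusses what remains open.

\section{Model Formulation and Motivation}
\label{sec:formulation}

In this section we state the problem, the notion of accuracy, and the model of computation. Let $G=(V,E)$ be a directed graph with $n$ arcs and no isolated nodes. Let $A$ be its incidence matrix, so that $Ax$ is the vector of net outflows. Given costs $c$, capacities $u$, and supplies $b$ summing to zero, the \textit{coupled flow problem} is
\begin{alignat}{1}
\label{eqn:objective} \min\quad & c^\top x\\
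\label{eqn:network} \mathrm{s.t.}\quad & Ax=b,\qquad 0\le x\le u\\
\label{eqn:side} & Qx\le d
\end{alignat}
where $Q$ has at most $p$ rows and at most $2p$ nonzero columns, and $1\le p\le n$. The MCNFLI is the case in which each row reads $x_{e'}\le\alpha x_e+\beta$ for a parent arc $e$ and a child arc $e'$. The general form also covers piecewise linear concave dependence, dependence on several parents, equal or proportional flows on $O(p)$ arcs, and several commodities that compete on only a few arcs. The nonzero columns of $Q$ may be dense.

Let $U\ge1$ bound the absolute values of all data, including the capacities, and let $0<\epsilon\le1/2$. An \textit{$\epsilon$-solution} is a vector $0\le x\le u$ that violates each remaining constraint by at most $\epsilon$ and whose cost exceeds the optimal value by at most $\epsilon$. We set $L=\log(2nU/\epsilon)$, and $\Ot$ hides factors polynomial in $L$.

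We count operations on real numbers, including $\exp$, $\log$, and drawing a uniform random number. We fix $\omega\ge2$ such that $k\times k$ matrices can be multiplied, and positive definite ones inverted, in $O(k^\omega)$ operations. One may take $\omega<2.38$.

\section{Problem Structure and Centrality}
\label{sec:structure}

In this section we move all side constraints to a small set of nodes, define the condition that our algorithm maintains, and construct a starting point.

\subsection{Terminology}

A \textit{terminal problem} consists of a connected directed graph with $n$ arcs and incidence matrix $A$, costs $c$, supplies $b$ summing to zero, a set $T$ of $k\ge2$ nodes called \textit{terminals}, and a basis of a subspace $\Y$. Every vector in $\Y$ is a node vector that vanishes outside $T$ and sums to zero. The primal and dual programs are
\begin{align*}
\min\{c^\top x : Ax-b\in\Y,\ x\ge0\},\qquad
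\max\{b^\top\pi : \pi\perp\Y,\ s:=c-A^\top\pi\ge0\}.
\end{align*}
A \textit{pair} $(x,\pi)$ consists of a feasible solution of each. Its \textit{slacks} are the entries of $s$, and its \textit{gap} is $c^\top x-b^\top\pi$. The gap of a convex combination of pairs is the same combination of their gaps.

\begin{observation}
\label{obs:gap}
If $Ax-b\in\Y$ and $\pi\perp\Y$ then $c^\top x-b^\top\pi=x^\top s$, regardless of signs. Hence any two such $(x,\pi)$ and $(x^1,\pi^1)$ satisfy $s^\top x^1+x^\top s^1=x^\top s+(x^1)^\top s^1$.
\end{observation}

The first statement follows from $\pi^\top(Ax-b)=0$. Applying it to all four combinations gives the second.

For a node set $S$ let $x(\partial S)$ be the sum of $x_e$ over the arcs with exactly one end in $S$. Let $\capa_x(i,j)$ be the minimum of $x(\partial S)$ over sets separating $i$ from $j$. Let $\dist_s(i,j)$ be the length of a shortest path between $i$ and $j$ under the lengths $s$. Both notions ignore arc directions. For $\Lambda\ge1$ we call a pair \textit{$(\Gamma,\Lambda)$-central} if its gap is at most $\Gamma$ and
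\begin{alignat}{2}
\label{eqn:arccentral} x_es_e&\ge\frac{\Gamma}{\Lambda n} &\qquad& \text{for every arc } e,\\
\label{eqn:termcentral} \capa_x(i,j)\,\dist_s(i,j)&\ge\frac{\Gamma}{\Lambda k} && \text{for all distinct } i,j\in T.
\end{alignat}

Condition (\ref{eqn:arccentral}) is the usual wide neighborhood of the central path. In (\ref{eqn:termcentral}) the first factor is an amount of flow that can safely be moved between two terminals, and the second is an amount by which their potential difference can safely be changed. Condition (\ref{eqn:arccentral}) implies (\ref{eqn:termcentral}) only with $n$ in place of $k$. The stronger bound says that, as seen from the terminals, the network has as much room as a program with $k$ variables. Reweighted barriers \cite{leesidford} serve a related purpose in short-step interior point methods.

\subsection{The Initial Pair}

\begin{lemma}
\label{lem:initial}
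From a coupled flow problem one can construct, in $O(n+p^\omega)$ operations, a terminal problem with $O(n)$ arcs and $O(p)$ terminals, and a $(\Gamma_0,36)$-central pair with $\log\Gamma_0=O(L)$ whose flows and slacks are at least $1$. If the coupled problem is feasible, then any pair with gap at most $\epsilon/2$ yields an $\epsilon$-solution in $O(n)$ operations.
\end{lemma}

\begin{proof}
For each row of (\ref{eqn:side}) add a loop of cost $0$ and capacity $2nU^2$ to carry its slack. The side constraints become equations $\tilde Qx_{E_1}=d$ on a set $E_1$ of at most $3p$ arcs. They have the solution $t^0$ that equals $d$ on the new loops and $0$ elsewhere.

For each $e=ij\in E_1$ move the head of $e$ to a new node $j_e$, and make $j$ and $j_e$ terminals. Put $y(t)=\sum_{e=ij\in E_1}t_e(\one_j-\one_{j_e})$. Replace $b$ by $b+y(t^0)$ and let $\Y=\{y(t):\tilde Qt=0\}$. Then $Ax-b\in\Y$ expresses both flow conservation and the side constraints.

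Next remove the capacities. Replace each arc $e=ij$ by a node $v_e$ of supply $-u_e$, an arc $iv_e$ of cost $c_e$, and an arc $jv_e$ of cost $0$, and add $u_e$ to the supply of $j$. Finally add a root terminal, joined to every other node by two opposite arcs of cost $c_0\ge4U$. Let $\bar n$ be the resulting number of arcs.

Set $\pi=c_0/2$ on the nodes $v_e$ and $\pi=0$ elsewhere. Then $\pi\perp\Y$ and all slacks lie in $[c_0/4,3c_0/2]$. Put flow $x_0=1+\|b\|_1$ on every arc. Add a total of at most $3\bar nx_0$ to the root arcs to obtain $Ax=b$, and add a further $\bar nx_0/k$ to both root arcs of each other terminal. The total flow is at most $6\bar nx_0$, so the gap is at most $\Gamma_0:=9\bar nx_0c_0$. Any two terminals have $\capa_x\ge\bar nx_0/k$ and $\dist_s\ge c_0/4$. The pair is therefore $(\Gamma_0,36)$-central.

Suppose that the coupled problem has optimal value $\mathrm{OPT}\le nU^2$. A pair with gap at most $\epsilon/2$ has cost at most $\mathrm{OPT}+\epsilon/2$. Let $\eta$ be its total flow on root arcs. The flows on the arcs $iv_e$ exceed the capacities $u_e$ by at most $\eta$ in total, so the arcs not at the root cost at least $-U(nU+\eta)$. Hence $(c_0-U)\eta\le3nU^2$. Truncate these flows at $u_e$. The result violates each original constraint by $O(U\eta)$, and truncation raises the cost by at most $U\eta$. It suffices to let $c_0$ be a large constant times $nU^3/\epsilon$.
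\end{proof}

From now on $n$ and $k$ refer to the terminal problem. Note that $k\le n+1\le2n$. By Observation \ref{obs:gap}, applied with the initial pair,
\begin{align}
\label{eqn:range} \text{every pair with gap at most $\Gamma_0$ has all flows and slacks at most $2\Gamma_0$.}
\end{align}

\subsection{Cut Coordinates}

We use the following known result on congestion approximators. The construction is due to R\"acke et al.~2014 \cite{racke} and Peng~2016 \cite{peng}. A version with the weight range and failure probability stated here is \cite[Lemma 3.2]{wice}, where it appears in the equivalent form of Observation \ref{obs:cuts}(a). The last sentence is the routing algorithm of Sherman~2013 \cite{sherman}.

\begin{proposition}
\label{prop:cuts}
Let a connected graph with $O(n)$ arcs have weights $x$ with $|\log x_e|=O(L)$. For a known $h=\Ot(1)$, one can list in $\Ot(n)$ operations a family of nonempty proper node sets, with each node in at most $h$ of them, such that the following holds except with probability $2^{-\kappa L}$, for any prescribed constant $\kappa$. Let $C$ be the matrix with a row $\one_S^\top/x(\partial S)$ for each listed set $S$. For every node vector $g$ summing to zero there is an arc vector $\Delta$ with $A\Delta=g$ and $|\Delta|\le h\|Cg\|_\infty\,x$. Given $g$, such a vector with $2h$ in place of $h$ can be computed in $\Ot(n)$ operations.
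\end{proposition}

Until the proof of Theorem \ref{thm:main} we assume that this construction always succeeds. In particular $C$ is injective on vectors summing to zero.

\begin{observation}
\label{obs:cuts}
\textup{(a)} Every node vector $\phi$ differs by a constant from some $C^\top v$ with $\|v\|_1\le h\,x^\top|A^\top\phi|$.
\textup{(b)} If no listed set with $x(\partial S)<h\gamma$ separates $i$ from $j$, then $\capa_x(i,j)\ge\gamma$.
\end{observation}

For (a), LP duality shows that the least value of $\|v\|_1$ is the maximum of $g^\top\phi=\Delta^\top A^\top\phi$ over vectors $g$ summing to zero with $\|Cg\|_\infty\le1$. For (b), take $g=\one_i-\one_j$.

The next lemma is the only place where (\ref{eqn:termcentral}) is exploited.

\begin{lemma}
\label{lem:extend}
Let $(x,\pi)$ be $(\Gamma,\Lambda)$-central. For any vector $v$ indexed by the listed sets, one can compute in $\Ot(n)$ operations a node vector $\phi$ that agrees with $C^\top v$ on $T$ and satisfies $|A^\top\phi|\le\rho s$, where $\rho=2h\Lambda k\|v\|_\infty/\Gamma$.
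\end{lemma}

\begin{proof}
At most $2h$ listed sets separate two terminals $i$ and $j$, and each has $x(\partial S)\ge\capa_x(i,j)$. So the values of $C^\top v$ at $i$ and $j$ differ by at most $2h\|v\|_\infty/\capa_x(i,j)\le\rho\dist_s(i,j)$. The Lipschitz extension $\phi_j=\min_{i\in T}\big((C^\top v)_i+\rho\dist_s(i,j)\big)$ has the required properties, and it is found by one run of Dijkstra's algorithm.
\end{proof}

\section{Reducing the Gap}
\label{sec:gap}

In this section we show that a central pair can be turned into a pair of much smaller gap in $\Ot(n+k^\omega)$ operations. The new pair need not be central. We first describe a randomized process for a general skew-symmetric system and then apply it.

\subsection{A Process with Two Speeds}

Consider a map $F(z)=Mz+q$ with $M$ skew-symmetric. Each index $a$ is either \textit{light}, with weight $w_a=1$, or \textit{heavy}, with weight $w_a=W\ge1$. The vector $q$ vanishes on heavy indices. Some light indices are called \textit{signed}, and all other indices are \textit{free}. A \textit{solution} is a vector $z$ with $q^\top z=0$, with $z_a\ge0$ and $F_a(z)\ge0$ on signed indices, and with $F_a(z)=0$ on free indices. We assume the following for known numbers $\sigma\ge1$ and $D\ge2$.
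\begin{enumerate}
\item[(A1)] The block of $M$ on the heavy indices has spectral norm at most $W$. When this block is set to zero, all entries have absolute value at most $1$ and all rows have $\ell_1$ norm at most $\sigma$.
\item[(A2)] Each set $\{a,b\}$ with $M_{ab}\ne0$ outside this block is \textit{owned} by one of its light members, and each index owns at most $\sigma$ such sets.
\item[(A3)] Some solution $z^*$ satisfies $\sum_aw_a(1+|z_a^*|)+\|F(z^*)\|_1+\|q\|_1\le D$.
\end{enumerate}

\begin{proposition}
\label{prop:process}
For $0<\delta\le1$ one can find, in $\big(D+(D/W)^2\big)\poly(\sigma,\log D,1/\delta)$ expected operations, a vector $z$ such that
\begin{align}
\label{eqn:approx} z_a\ge-\delta \text{ and } F_a(z)\ge-\delta \ \ (a \text{ signed}),\qquad |F_a(z)|\le\delta w_a \ \ (a \text{ free}),\qquad q^\top z\le\delta D.
\end{align}
\end{proposition}

The process is a sampled form of continuous-time mirror descent. It uses stored gradient terms as in \cite{defazio} and extrapolation as in \cite{chambolle}. Its Lyapunov function is adapted from \cite[Section 4]{wice}.

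Let $\varphi_a=\exp$ for signed $a$ and $\varphi_a=\cosh$ for free $a$. The state consists of a time $t$, a vector $Z$, and stored values $\bar\theta$, all initially zero. Define
\begin{align*}
\theta_a=-\frac{(MZ+tq)_a}{w_a},\qquad \zeta_a=\varphi_a'(\theta_a),\qquad \bar\zeta_a=\varphi_a'(\bar\theta_a),\qquad \mu_a=1+|\bar\zeta_a|.
\end{align*}
For a parameter $K\ge12$ to be chosen below, define $\nu_b=\sum_aM_{ab}^2\mu_a/(w_aw_b)$ and the rates
\begin{align*}
r_b=K\Big(\mu_b+|q_b|+\sum_a|M_{ab}|\mu_a\Big)\quad(b\text{ light}),\qquad r_b=K(\mu_b+\nu_b)\quad(b\text{ heavy}).
\end{align*}
By (A1) we have $r_b\ge K(\mu_b+\nu_b)$ in both cases. The process has three rules.
\begin{enumerate}
\item \textit{Drift.} Between events $dZ/dt=\bar\zeta$.
\item \textit{Random refresh.} At rate $r_b$, add $\Delta_b:=2(\zeta_b-\bar\zeta_b)/r_b$ to $Z_b$ and set $\bar\theta_b=\theta_b$. Since $M_{bb}=0$, this does not change $\theta_b$.
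\item \textit{Forced refresh.} As soon as a heavy index has $|\theta_b-\bar\theta_b|\ge1/4$, set $\bar\theta_b=\theta_b$.
\end{enumerate}
Put $D_1=D(2+\log(1+4D))$ and $H=20D_1$. At time $t_1=H/(\delta D)$ the process outputs $z=Z/t_1$.

\begin{proof}[Proof of Proposition \ref{prop:process}]
Let $R_a=\varphi_a(\theta_a)-\varphi_a(\bar\theta_a)-\bar\zeta_a(\theta_a-\bar\theta_a)\ge0$ be the error of the stored tangent, and let $N_f$ count the forced refreshes so far. Define
\begin{align*}
\Phi=D_1+q^\top Z+\sum_aw_a\big(\varphi_a(\theta_a)+R_a\big)+\frac{W}{32}N_f.
\end{align*}
Let $\tau$ be the first time at which $t=t_1$, or $\Phi\ge H$, or a light index has $|\theta_a-\bar\theta_a|\ge1/2$, or a signed index has $Z_a\le-1$.

\textit{Bounds before $\tau$.} Within distance $2/3$ of $\bar\theta_a$ we have $\varphi_a''\le2\mu_a$. So before $\tau$ we have $|\zeta_b-\bar\zeta_b|\le\mu_b$ and $|\Delta_b|\le2/K$. Since $|M_{ab}|\le w_a$, a random refresh moves each $\theta_a$ by at most $2/K\le1/6$. Also $Z_a\ge-2$ for signed $a$, up to and including time $\tau$.

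Skew-symmetry and $q^\top z^*=0$ give $q^\top Z=Z^\top F(z^*)-\sum_aw_az_a^*\theta_a$. The first term is at least $-2\|F(z^*)\|_1$. For every real $\theta$ we have $\frac12\varphi_a(\theta)-z_a^*\theta\ge-|z_a^*|\log(1+4|z_a^*|)$, where for signed $a$ we use $z_a^*\ge0$. By (A3), up to and including time $\tau$,
\begin{align}
\label{eqn:lower} \Phi\ge\frac12\sum_aw_a\varphi_a(\theta_a)+\frac{W}{32}N_f\ge0.
\end{align}
Before $\tau$ we have $\mu_a\le1+2\varphi_a(\theta_a)$, so $\sum_aw_a\mu_a\le5H$. The heavy part of each heavy row of $M$ has squared Euclidean norm at most $W^2$. Together with the row sums in (A1) this gives
\begin{align}
\label{eqn:rates} \sum_bw_br_b\le K\Big(\|q\|_1+(2+\sigma)\sum_aw_a\mu_a\Big)\le16\sigma KH.
\end{align}

By the \textit{expected rate} of a function of the state we mean its derivative under the drift plus the sum over $b$ of $r_b$ times its change under a random refresh of $b$. Rates and speeds are bounded before $\tau$, so Dynkin's formula applies \cite{davis}. If a function has expected rate at most $\kappa$ and is not increased by forced refreshes, then the function minus $\kappa t$, stopped at $\tau$, is a supermartingale.

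\textit{The function $\Phi$ is a supermartingale.} A forced refresh removes $WR_b\ge W/32$, so it does not increase $\Phi$. Put $\tilde\zeta=2\zeta-\bar\zeta$. With $\bar\theta$ held fixed,
\begin{align*}
\nabla_Z\Phi=q+M\tilde\zeta,\qquad \partial_t\Phi=-q^\top\tilde\zeta.
\end{align*}
The expected rate of $Z_b$ is $\bar\zeta_b+r_b\Delta_b=\tilde\zeta_b$. The first-order terms in the expected rate of $\Phi$ therefore sum to $(q+M\tilde\zeta)^\top\tilde\zeta-q^\top\tilde\zeta=0$. The second derivative of $\Phi$ in $\theta_a$ is $2w_a\varphi_a''\le4w_a\mu_a$. Using $r_b^2\ge4K^2\mu_b\nu_b$, the Taylor remainder in a random refresh of $b$ is at most
\begin{align*}
\sum_a2w_a\mu_a\Big(\frac{M_{ab}\Delta_b}{w_a}\Big)^2=2w_b\nu_b\Delta_b^2\le\frac{2w_b(\zeta_b-\bar\zeta_b)^2}{K^2\mu_b}\le w_bR_b.
\end{align*}
The last step uses $R_b\ge(\zeta_b-\bar\zeta_b)^2/(4\mu_b)$, which follows from $\varphi_b''\le2\mu_b$. The same refresh removes the term $w_bR_b$ from $\Phi$. So the expected rate of $\Phi$ is nonpositive. Initially $\Phi\le2D_1$, and by (\ref{eqn:lower}) the probability that $\Phi\ge H$ at time $\tau$ is at most $1/10$.

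\textit{The other stopping events are unlikely.} Put $\beta=K/15$. For light $a$ let $Y_a=\exp(\beta|\theta_a-\bar\theta_a|)$. The drift moves $\theta_a$ at speed at most $r_a/K$. Random refreshes of other indices contribute to the expected rate of $Y_a$ at most
\begin{align*}
Y_a\sum_br_b\cdot2\beta|M_{ab}\Delta_b|\le4\beta Y_a\sum_b|M_{ab}|\mu_b\le4\beta Y_ar_a/K.
\end{align*}
A refresh of $a$ contributes $r_a(1-Y_a)$. Since $5\beta\le K$, the expected rate of $Y_a$ is at most $r_a$.

For signed $a$ let $Y_a^+=\exp(-\beta Z_a)$. Its expected rate is at most $\beta Y_a^+(-\tilde\zeta_a+\beta r_a\Delta_a^2)$. Here $\tilde\zeta_a\ge(2e^{-1/2}-1)\bar\zeta_a\ge\bar\zeta_a/5$, and $r_a\Delta_a^2=2|\zeta_a-\bar\zeta_a||\Delta_a|\le3\bar\zeta_a/K$. So this rate is nonpositive.

Forced refreshes change neither function. By (\ref{eqn:rates}) the sum of all $Y_a$ and $Y_a^+$ at time $\tau$ has expectation at most $2D+16\sigma KHt_1$. If either of the last two stopping events occurs, that sum is at least $e^{K/30}$. Taking $K$ to be a large constant times $\log(\sigma D/\delta)$ makes the probability of this at most $1/10$.

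\textit{The output.} With probability at least $4/5$ the process reaches $t_1$ with no other stopping event. Then $q^\top Z\le\Phi\le H$, and $Z_a\ge-1$ for signed $a$. By (\ref{eqn:lower}), $\theta_a\le\log(4H)$ for signed $a$ and $|\theta_a|\le\log(4H)$ for free $a$. Since $F_a(z)=-w_a\theta_a/t_1$ and $H/D\ge\log(4H)$, the output satisfies (\ref{eqn:approx}).

\textit{Implementation.} Between events the rates are constant and each $Z_a$ is an affine function of $t$, whose two coefficients we store. For each $b$ we also store the parts of the sums defining $\theta_b$ and $r_b$ that come from sets $\{a,b\}$ not owned by $b$. To refresh a light index, we complete its two sums by reading the at most $\sigma$ sets it owns, and afterwards update the stored sums across those sets. To refresh a heavy index, we update the stored sums of all heavy indices, of which there are at most $D/W$. Heavy indices own nothing, so their values $\theta_b$ are explicit affine functions of $t$. A heap then gives the time of the next forced refresh.

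The rates have the form $r_b=K|q_b|+\sum_aG_{ab}\mu_a$ for a fixed nonnegative matrix $G$ with $O(\sigma D+(D/W)^2)$ nonzero entries. Store the numbers $\mu_a\sum_bG_{ab}$ and $K\|q\|_1$ in a balanced tree. Its total gives the rate of the exponential waiting time to the next random refresh. To choose the index, first draw a leaf in proportion to its value, and then draw $b$ in proportion to $G_{ab}$ or $|q_b|$ by binary search.

A light refresh thus costs $O(\sigma\log D)$ and a heavy one costs $O((D/W)\log D)$. By (\ref{eqn:lower}) and (\ref{eqn:rates}), the expected numbers of these before $\tau$ are at most $16\sigma KHt_1$ and $(16\sigma KHt_1+32H)/W$. We abort a run when its work exceeds ten times the resulting bound, test (\ref{eqn:approx}), and repeat on failure. Each run succeeds with probability at least $7/10$.
\end{proof}

\subsection{Application to a Central Pair}

\begin{proposition}
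\label{prop:gap}
Let $(x,\pi)$ be a $(\Gamma,\Lambda)$-central pair of a terminal problem with $|\log x_e|=O(L)$, and let $0<\xi\le1$. In $\Ot(n+k^\omega)\poly(\Lambda/\xi)$ expected operations one can find a pair with gap at most $\xi\Gamma$ whose flow is at least $\xi x/4$.
\end{proposition}

\begin{proof}
Scale the costs and potentials so that $\Gamma=n$, and put $W=2n/k$. Apply Proposition \ref{prop:cuts} with weights $x$. Let $J$ consist of the listed sets that contain a terminal, so $|J|\le kh$. We identify $\mathbb{R}^J$ with the vectors on all listed sets that vanish outside $J$. Then $C\Y\subseteq\mathbb{R}^J$. Let $P$ be the orthogonal projection of $\mathbb{R}^J$ onto the orthogonal complement of $C\Y$. It can be computed from the basis of $\Y$ in $\Ot(k^\omega)$ operations.

\textit{The system.} Write $X=\operatorname{diag}(x)$. The unknown is $z=(f,v,\eta,\lambda)$. The part $f$ is indexed by arcs and is light and signed. The part $v$ is indexed by listed sets and is light and free. The parts $\eta,\lambda\in\mathbb{R}^J$ are heavy. The trial flow is $\hat x=Xf$, and the trial potential is $\pi+C^\top v$, with slacks $\hat s=s-A^\top C^\top v$. Define
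\begin{align*}
F_f=X\hat s,\qquad F_v=CA(\hat x-x)-\eta,\qquad F_\eta=v_J-WP\lambda,\qquad F_\lambda=WP\eta.
\end{align*}
The linear part is skew-symmetric, $q=(Xs,-CAx,0,0)$, and
\begin{align}
\label{eqn:qz} q^\top z=s^\top\hat x+x^\top\hat s-x^\top s.
\end{align}
The entry of $CAX$ for a set $S$ and an arc $e$ crossing it is $\pm x_e/x(\partial S)$, and each arc crosses at most $2h$ listed sets. Let each arc own its entries, and let each $v_S$ own its entry with $\eta_S$. Then (A1) and (A2) hold with $\sigma=2h$.

\textit{A small solution.} Let $(x^*,\pi^*)$ be an optimal pair. Observation \ref{obs:gap} gives $s^\top x^*+x^\top s^*\le n$. Put $f^*=X^{-1}x^*$, so that $\|f^*\|_1\le\Lambda n$ by (\ref{eqn:arccentral}). By Observation \ref{obs:cuts}(a) there is $v^*$ such that $C^\top v^*$ equals $\pi^*-\pi$ up to a constant and $\|v^*\|_1\le h\,x^\top|s^*-s|\le2hn$. Since $\pi^*-\pi\perp\Y$ we have $Pv_J^*=v_J^*$. Put $\lambda^*=v_J^*/W$.

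Finally put $\eta^*=Cy^*$, where $y^*=A(x^*-x)\in\Y$. Apply Lemma \ref{lem:extend} to the vector $W\operatorname{sign}(\eta^*)$. Since $y^*$ is supported on $T$, the resulting $\phi$ satisfies
\begin{align*}
W\|\eta^*\|_1=\phi^\top y^*=(A^\top\phi)^\top(x^*-x)\le4h\Lambda\,s^\top(x^*+x)\le8h\Lambda n.
\end{align*}
By (\ref{eqn:qz}) and Observation \ref{obs:gap}, $z^*=(f^*,v^*,\eta^*,\lambda^*)$ is a solution. There are at most $2hn$ listed sets, so $\sum_aw_a\le7hn$ and $\|q\|_1\le3hn$. Also $\|F(z^*)\|_1=x^\top s^*\le n$. Hence (A3) holds with $D=24h\Lambda n$, and $D/W=12h\Lambda k$. Apply Proposition \ref{prop:process} with $\delta=\xi/(64h\Lambda)$.

\textit{Restoring the equations.} Compute $y\in\Y$ with $Cy=\eta-P\eta$. By (\ref{eqn:approx}), the vector $g=y-A(\hat x-x)$ has $\|Cg\|_\infty\le2\delta$. Route it by some $\Delta$ with $|\Delta|\le4h\delta x$, and put $x^1=\hat x+\Delta$. Then $Ax^1-b\in\Y$ and $x^1\ge-5h\delta x$.

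The vector $v_J-WP\lambda$ has entries of absolute value at most $\delta W$. Lemma \ref{lem:extend} applied to it gives $\phi$ with $|A^\top\phi|\le4h\Lambda\delta s$. Put $\pi^1=\pi+C^\top v-\phi$. For every $y'\in\Y$ we have $(y')^\top\pi^1=W(Cy')^\top P\lambda=0$. Since $\hat s_e\ge-\delta/x_e\ge-\Lambda\delta s_e$, we also have $s^1\ge-5h\Lambda\delta s$.

By Observation \ref{obs:gap} and (\ref{eqn:qz}),
\begin{align*}
c^\top x^1-b^\top\pi^1=s^\top x^1+x^\top s^1-x^\top s\le\delta D+4h\delta n+4h\Lambda\delta n\le\xi n/2.
\end{align*}
The combination $(1-\xi/2)(x^1,\pi^1)+(\xi/2)(x,\pi)$ has flow at least $\xi x/4$, slacks at least $\xi s/4$, and gap at most $\xi n$.
\end{proof}

\section{Restoring Centrality}
\label{sec:central}

In this section we complete the algorithm. Fix a $(\Gamma,\Lambda)$-central pair $(x,\pi)$ with $\epsilon/2\le\Gamma\le\Gamma_0$ and $\Lambda=\Ot(1)$. By (\ref{eqn:arccentral}) and (\ref{eqn:range}) we have $|\log x_e|=O(L)$. Call a pair a \textit{sample} if its gap is at most $\Gamma/2$. We will collect a polylogarithmic number of samples whose average is central. Each is obtained by applying Proposition \ref{prop:gap} to an auxiliary terminal problem.

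We work with one \textit{scale} $\gamma>0$ at a time, where $|\log\gamma|=O(L)$. We write $\bar x$ and $\bar s$ for the sums of the flows and slacks of the samples collected at that scale. All flows passed to Propositions \ref{prop:cuts} and \ref{prop:gap} below have logarithms of absolute value $O(L)$, by (\ref{eqn:range}) and the lower bound on the flow in Proposition \ref{prop:gap}.

\subsection{Centering the Arcs}

To center an arc we offer a discount on its first few units of flow. Either the offer is taken up, or the slack of the arc is comparable to the discount.

\begin{lemma}
\label{lem:arcs}
In $\Ot(n+k^\omega)$ expected operations one can find $O(L)$ samples such that every arc has $\bar x_e\ge\gamma$ or $\bar s_e\ge\Gamma/(16n\gamma)$.
\end{lemma}

\begin{proof}
Suppose that $n_0\ge1$ arcs do not yet satisfy the conclusion, and put $\rho=\Gamma/(8n_0\gamma)$. For each such arc $e=ij$ add a node $v$ of supply $-2\gamma$, an arc $iv$ of cost $c_e-\rho$, and an arc $jv$ of cost $0$. Add $2\gamma$ to the supply of $j$.

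To obtain a central pair for this problem, move $\min(x_e/2,\gamma)$ units from $e$ to $iv$, meet the rest of the demand of $v$ through $jv$, and set $\pi_v=\pi_j+2\rho$. The new arcs have slacks $s_e+\rho$ and $2\rho$. The gap is at most $\Gamma+4n_0\gamma\rho\le2\Gamma$. Each of the three products of flow and slack is at least $\min(x_es_e/2,\gamma\rho)$. Cut values between terminals fall by at most half, and distances are unchanged. So this pair is $(2\Gamma,16\Lambda)$-central.

Use Proposition \ref{prop:gap} to find a pair $(x',\pi')$ with gap at most $\Gamma/64$. Add the flow on each $iv$ to that on $e$, and delete the new nodes. This gives a pair $(x^1,\pi^1)$ of the original problem with $s_e^1=s'_{iv}-s'_{jv}+\rho$. Its gap is at most $\Gamma/64+2n_0\gamma\rho\le\Gamma/2$, so it is a sample.

If $x_e^1<\gamma$ and $s_e^1<\rho/2$, then $x'_{jv}>\gamma$ and $s'_{jv}>\rho/2$. The arc $jv$ then contributes more than $\Gamma/(16n_0)$ to the gap, which can happen for at most $n_0/4$ arcs. Repeating $O(\log n)$ times proves the lemma.
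\end{proof}

\subsection{Centering the Terminals}

Condition (\ref{eqn:termcentral}) concerns all paths and cuts between all pairs of terminals, so we cannot treat its constraints one at a time. Instead we take two copies of the network and try to pull their terminal potentials apart. If the potentials separate, then the average of the copies has large distances. If they resist, then it has large cut values. The next lemma makes this precise. We write $g(S)=\sum_{i\in S}g_i$.

\begin{lemma}
\label{lem:probe}
Let $T_1,\dots,T_{k_0}$ be disjoint nonempty sets of terminals with signs $\chi_j\in\{-1,1\}$. Let $B,\rho>0$ satisfy $k_0B\rho=\Gamma/2$ and $|\log B|=O(L)$, and let $0<\xi\le1$. In $\Ot(n+k^\omega)\poly(1/\xi)$ expected operations one can find a sample $(x^\circ,\pi^\circ)$, a node vector $g$ supported on $\bigcup_jT_j$, and a node vector $\phi$ taking a constant value $\phi(j)$ on each $T_j$, such that:
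\begin{enumerate}
\item[\textup{(a)}] $|g(S)|\le x^\circ(\partial S)$ for every node set $S$, and $|A^\top\phi|\le2s^\circ$;
\item[\textup{(b)}] all but at most $4\xi k_0$ indices $j$ satisfy $|g(T_j)|\ge B/2$ or $|\phi(j)-\rho\chi_j|\le\rho/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take two copies of the network and identify the two copies of one terminal $r$, adding their supplies. For each $j$ add two terminals $j^+$ and $j^-$ of supply $B$, and subtract $2B$ from the supply of $r$. Join $j^\pm$ to $r$ by an arc of cost $\mp\rho\chi_j/2$. The new subspace consists of the vectors
\begin{align*}
(y+g\text{ on copy 1})+(y-g\text{ on copy 2})+\sum_jg(T_j)(\one_{j^+}-\one_{j^-}),
\end{align*}
where $y\in\Y$, and $g$ is supported on $\bigcup_jT_j$ and sums to zero. We normalize all potentials to vanish at $r$.

Use $(x,\pi)$ on both copies, flow $B$ on the new arcs, and potential $-\rho$ on the new nodes. The new arcs have slacks $\rho\mp\rho\chi_j/2\ge\rho/2$, and the gap is at most $2\Gamma+2k_0B\rho=3\Gamma$. Each new arc has a product of flow and slack of at least $\Gamma/(4k)$. For two terminals on different sides of the cut node $r$, the cut value is the smaller of their cut values to $r$, and the distance is the sum of their distances to $r$. So this pair is $(3\Gamma,24\Lambda)$-central.

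Use Proposition \ref{prop:gap} to find a pair with gap $\Gamma'\le\xi\Gamma/2$. Let $(x^1,\pi^1)$ and $(x^2,\pi^2)$ be its restrictions to the copies, and let $s_j^\pm$ be the slacks of the new arcs. For some $y$ and $g$ as above,
\begin{align*}
Ax^1=b+y+g,\qquad Ax^2=b+y-g.
\end{align*}
These equations hold at $r$ because they hold elsewhere and both sides sum to zero. The new arcs carry $B\pm g(T_j)$, so $|g(T_j)|\le B$. The new nodes have potentials $\mp\rho\chi_j/2-s_j^\pm$. Orthogonality to the new subspace therefore says that $\pi^1+\pi^2\perp\Y$ and that, for some constant $\phi_0$, the vector $\phi=\pi^1-\pi^2-\phi_0\one$ satisfies
\begin{align}
\label{eqn:phi} \phi_i=\rho\chi_j+s_j^+-s_j^-\qquad\forall i\in T_j.
\end{align}

Let $(x^\circ,\pi^\circ)$ be the average of the two restrictions. It is a pair of the original problem, and its gap $\Gamma^\circ$ satisfies
\begin{align*}
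\Gamma'=2\Gamma^\circ-\rho\sum_j\chi_jg(T_j)+B\sum_j(s_j^++s_j^-)\ge2\Gamma^\circ-\Gamma/2.
\end{align*}
So it is a sample. Part (a) follows from $g=A(x^1-x^2)/2$ and $A^\top\phi=s^2-s^1$. If $j$ fails both conditions in (b), then both of its new arcs carry at least $B/2$, and $s_j^++s_j^->\rho/2$ by (\ref{eqn:phi}). These arcs contribute more than $B\rho/4=\Gamma/(8k_0)$ to $\Gamma'$. This proves (b).
\end{proof}

We now apply this lemma in rounds. The use of binary codes to separate all pairs is borrowed from the isolating cuts method \cite{li}, and the count of weak cuts is in the spirit of \cite{benczur}.

\begin{lemma}
\label{lem:terminals}
In $\Ot(n+k^\omega)$ expected operations one can find $O(L^2)$ samples such that all distinct terminals $i,i'$ have $\capa_{\bar x}(i,i')\ge\gamma$ or $\dist_{\bar s}(i,i')\ge\Gamma/(3200hk\gamma)$.
\end{lemma}

\begin{proof}
Put $\rho=\Gamma/(800hk\gamma)$. We maintain disjoint sets of terminals, called \textit{active classes}, with two invariants. First, any two terminals in the same active class have $\capa_{\bar x}\ge\gamma$. Second, any two terminals that fail the conclusion lie in two different active classes. Initially each terminal is an active class. We are done when at most one active class remains.

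Suppose that the active classes are $T_1,\dots,T_{k_0}$ with $k_0\ge2$. Put $B=\Gamma/(2k_0\rho)\ge400h\gamma$ and $\ell=\lceil\log_2k_0\rceil$. Give the classes distinct codewords in $\{-1,1\}^\ell$. For each of the $\ell$ coordinates apply Lemma \ref{lem:probe} with those signs and with $\xi=1/(400\ell)$, and add the resulting sample to the collection.

Call $T_j$ \textit{regular} if $|\phi(j)-\rho\chi_j|\le\rho/2$ in all $\ell$ applications. Call it \textit{loaded} if $|g(T_j)|\ge B/2$ in at least one. Let $k_1$ be the number of classes that are not regular. By Lemma \ref{lem:probe}(b), at least $k_1-k_0/100$ classes are loaded.

\textit{Retiring classes.} The \textit{signature} of $T_j$ is the list of the $\ell$ signs of $\phi(j)$, with zero counted as positive. The signature of a regular class is its codeword. Retire each regular class whose signature is shared by no other active class. For a retired class and any other active class, the values of $\phi$ differ by at least $\rho/2$ in some application. By Lemma \ref{lem:probe}(a) their distance under $\bar s$ is at least $\rho/4$, as the conclusion requires. Each irregular class shares its signature with at most one regular class. So at most $2k_1$ classes are not retired.

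\textit{Merging classes.} Contract each of $T_1,\dots,T_{k_0}$ to a node, and apply Proposition \ref{prop:cuts} to the contracted graph with weights $\bar x$. Put two classes in the same \textit{group} if no listed set with $\bar x(\partial S)<h\gamma$ separates them. The groups are found by sorting the lists of such sets that contain each class. A cut of value less than $\gamma$ in the original graph splits no class, so it is also a cut of the contracted graph. By Observation \ref{obs:cuts}(b) it splits no group. We may therefore merge the unretired classes within each group, and both invariants are preserved.

It remains to count the groups. Choose greedily fewer than $k_0$ listed sets, each of value less than $h\gamma$, that together separate every two groups. They partition the nodes into cells whose boundary values sum to at most $2k_0h\gamma$. If a loaded class forms a group by itself, then its cell contains no other class. By Lemma \ref{lem:probe}(a) that cell has boundary value at least $B/2$. There are thus at most $4k_0h\gamma/B\le k_0/100$ such classes. So at least $k_1-k_0/50$ classes lie in groups of size at least two, and there are at most $1.01k_0-k_1/2$ groups. The new number of active classes is at most
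\begin{align*}
\min\{2k_1,\ 1.01k_0-k_1/2\}\le\tfrac15(2k_1)+\tfrac45(1.01k_0-k_1/2)=0.808k_0.
\end{align*}
Hence $O(\log k)$ rounds suffice, each with $O(\log k)$ samples.
\end{proof}

Combining all scales gives a central pair. It is essential that its quality does not depend on $\Lambda$, so that no loss accumulates from one step to the next.

\begin{proposition}
\label{prop:phase}
There is a number $\Lambda_0=O(hL^6)$ such that, from any $(\Gamma,\Lambda_0)$-central pair with $\epsilon/2\le\Gamma\le\Gamma_0$, one can compute a $(\Gamma/2,\Lambda_0)$-central pair in $\Ot(n+k^\omega)$ expected operations.
\end{proposition}

\begin{proof}
Apply Lemmas \ref{lem:arcs} and \ref{lem:terminals} at every scale $\gamma=2^j$ with $j$ an integer and $|j|\le\kappa L$, for a large constant $\kappa$. By (\ref{eqn:range}), the entries, cut values, and distances of $\bar x$ and $\bar s$ at any one scale are $O(L^2n\Gamma_0)$. So if $\kappa$ is large enough, then in each lemma the first alternative is impossible at the largest scale and the second is impossible at the smallest.

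For each arc, and for each two terminals, take the largest $\gamma$ at which the first alternative holds. The second alternative then holds at $2\gamma$. The sum of all samples from all scales therefore has left-hand side at least $\Gamma/(32n)$ in (\ref{eqn:arccentral}), and at least $\Gamma/(6400hk)$ in (\ref{eqn:termcentral}). The number of samples is at most some $N=O(L^3)$ that does not depend on $\Lambda$. Their average has gap at most $\Gamma/2$, and averaging divides these products by at most $N^2$. Take $\Lambda_0=3200hN^2$.
\end{proof}

\subsection{Computational Complexity}

We can now prove the main result, in which $n$ again denotes the number of arcs of the input.

\begin{theorem}
\label{thm:main}
There is a randomized algorithm that, given a coupled flow problem \textup{(\ref{eqn:objective})--(\ref{eqn:side})} and $0<\epsilon\le1/2$, either returns an $\epsilon$-solution or correctly reports that the problem is infeasible. Its expected number of operations is
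\begin{align*}
(n+p^\omega)\log^{O(1)}(nU/\epsilon).
\end{align*}
In particular this bound holds for the MCNFLI with $p$ interdependencies.
\end{theorem}

\begin{proof}
Start from the pair of Lemma \ref{lem:initial}, and apply Proposition \ref{prop:phase} until $\Gamma\le\epsilon/2$. This takes $O(L)$ applications. They use Proposition \ref{prop:cuts} a total of $O(L^4)$ times, so with probability at least $3/4$ every use succeeds. To allow for failure, stop the computation when it exceeds a large constant times the bound on its expected work. Then check that the result is a pair with gap at most $\epsilon/2$, which takes $\Ot(n+p^\omega)$ operations, and restart if it is not. The expected number of restarts is constant.

Finally recover a flow as in Lemma \ref{lem:initial}. If it violates a constraint by more than $\epsilon$, then by that lemma the problem is infeasible. Otherwise we return it. The cost guarantee follows from the same lemma, and is vacuous when the problem is infeasible.
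\end{proof}

Table \ref{table:complexity} compares this bound with the alternatives. The term $p^\omega$ arises only from dense linear algebra on the terminals, chiefly from forming $P$ once in each use of Proposition \ref{prop:gap}. The random process itself takes $\Ot(n+p^2)$ operations.

\begin{table}[h]
\centering
\begin{tabular}{l c c}
\hline \textbf{Method} & \textbf{Operations} & \textbf{For $p=n^{1/3}$}\\
\hline Modified network simplex \cite{kaul} & $O(n+p^3)$ per pivot & $O(n)$ per pivot\\
General LP solver \cite{cohen} & $\Ot(n^{2.38})$ & $\Ot(n^{2.38})$\\
Cutting planes \cite{jiang} with flows \cite{wice} & $\Ot(np+p^3)$ & $\Ot(n^{4/3})$\\
Theorem \ref{thm:main} & $\Ot(n+p^\omega)$ & $\Ot(n)$\\
\hline
\end{tabular}
\caption{Running time bounds for the MCNFLI with $n$ arcs and $p$ interdependencies.}
\label{table:complexity}
\end{table}

The term $n$ is needed to read the network. The coupled flow problem contains, already on $O(p)$ loops, the problem of approximately solving a dense $p\times p$ linear system with a bounded solution. So a polynomial improvement of the second term would give such systems an algorithm faster than $p^\omega$. For the MCNFLI alone, by the reduction of \cite{ding}, it would give a corresponding improvement for all linear programs with $p$ nonzero entries and polynomially bounded integer data and solutions.

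\section{Conclusion and Future Work}
\label{sec:conclusion}

We have shown that a flow problem with $p$ interdependencies can be solved to high accuracy for the cost of reading the network and inverting a $p\times p$ matrix, up to logarithmic factors. In particular a network with up to $n^{0.42}$ interdependencies is asymptotically almost as easy as a network with none. This confirms, for total running time, what Kaul and Rumpf observed for a single pivot. The structural reason is that near-optimal solutions can be kept in a position where every two terminals are either well connected by flow or far apart in slack, at a scale set by $p$ rather than by $n$.

The result has limits. It is stated for real arithmetic, and we have not analyzed finite precision. It returns an $\epsilon$-solution rather than an optimal basis. The logarithmic factors are large, and we make no claim that the algorithm competes with network simplex in practice. It would be useful to reduce those factors, to remove the randomization, and to learn whether side constraints that are few in number but involve many arcs can be handled in time nearly linear in their number of nonzero entries plus $n+\poly(p)$.

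\end{document}
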